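# A SHORT PROOF THAT THE LIKELIHOOD UNDER $k$-ALLELE MODELS WITH SELECTION IS UNBOUNDED

Claude

*Autonomous unpublished manuscript*

Buzbas and Joyce (2009) stated that, under the stationary Wright–Fisher $k$-allele model, some vector of allele frequencies has a likelihood that is unbounded in the selection parameters, whatever the mutation rates. We prove this from a single identity. If selection against each homozygote is inversely proportional to the observed frequency of its allele, then the likelihood ratio against neutrality is the reciprocal of the Laplace transform of Pearson's chi-square distance from the data. That transform tends to zero. The argument is explicit and shows that *every* vector of positive frequencies has the stated property. A few more lines give the singularity at each point of maximal mean fitness under any prescribed selective scheme.

**1. Introduction.** We first fix some terminology. Suppose that a locus in a diploid population carries $k\ge 2$ *alleles*. An individual is a *homozygote* if its two genes at the locus are the same allele, and a *heterozygote* otherwise. The model in which all heterozygotes are equally fit and each homozygote is less fit is called *overdominance*. It is *symmetric* if the homozygotes all suffer the same disadvantage. The composition of the population is a point of the simplex

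$$\Delta_k=\Big\{\mathbf x=(x_1,\dots,x_k)':\ x_i\ge 0,\ \sum_i x_i=1\Big\},$$

and we call $\mathbf x$ *interior* if all of its coordinates are positive.

Let $\boldsymbol\theta=(\theta_1,\dots,\theta_k)'$, with $\theta_i>0$, be the scaled rates of parent independent mutation. Let $\boldsymbol\Sigma=(\sigma_{ij})$ be the symmetric matrix of scaled selection coefficients against the genotypes, so that mean fitness is largest where $\mathbf x'\boldsymbol\Sigma\mathbf x$ is smallest. In the diffusion limit, the stationary density of the allele frequencies [Wright (1949), Ewens (2004)] is

$$f_{\rm Sel}(\mathbf x|\boldsymbol\theta,\boldsymbol\Sigma)=L(\mathbf x|\boldsymbol\theta,\boldsymbol\Sigma)\,f_{\rm Neut}(\mathbf x|\boldsymbol\theta),\qquad L(\mathbf x|\boldsymbol\theta,\boldsymbol\Sigma)=\frac{e^{-\mathbf x'\boldsymbol\Sigma\mathbf x}}{E_{\rm Neut}(e^{-\mathbf X'\boldsymbol\Sigma\mathbf X})}.\tag{1}$$

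Here $f_{\rm Neut}(\mathbf x|\boldsymbol\theta)\propto\prod_i x_i^{\theta_i-1}$ is the Dirichlet density, and $E_{\rm Neut}$ and $P_{\rm Neut}$ refer to a random vector $\mathbf X$ with that density. The likelihood ratio $L$ is defined on all of $\Delta_k$ and carries all of the dependence on $\boldsymbol\Sigma$.

Theorem 1 of Buzbas and Joyce (2009) asserts the existence of a point $\mathbf x^*$ at which $f_{\rm Sel}(\mathbf x^*|\boldsymbol\theta,\boldsymbol\Sigma)$ is unbounded in $\boldsymbol\Sigma$, regardless of $\boldsymbol\theta$. Their argument takes $\mathbf x^*$ to be a point of maximal mean fitness and supposes that the likelihood there is bounded. It then passes to a maximum likelihood estimate (MLE), differentiates the log likelihood, and derives a contradiction from the score equations. We know of no later proof of this theorem in the literature.

The closest general results concern exponential families, of which (1) is an example. Nonexistence of the MLE on the boundary of the convex support is classical [Barndorff-Nielsen (1978), Chapter 9]. So is the device of following the likelihood along a ray of parameters. Geyer (2009, Sections 3.3–3.4) gives an account, and computes the limit along the ray when the supporting hyperplane has positive probability. We borrow that device, in the case of probability zero, but use no result of that theory. Our contribution is a choice of ray for which the whole verification is one sum of squares. The choice is suggested by the familiar fact that deterministic equilibrium frequencies under overdominance are inversely proportional to the selection coefficients [see Crow and Kimura (1970)].

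Section 2 states the theorem and a corollary on the instability of the MLE. Section 3 gives examples, and Section 4 compares the proof with earlier arguments. The proofs are in the appendices.

**2. Unboundedness of the likelihood.** We hold a matrix $\mathbf A$ fixed, put $\boldsymbol\Sigma=\sigma\mathbf A$, and let the selection intensity $\sigma$ grow. In part (a) below the data are given and we choose the scheme $\mathbf A$. In part (b) the scheme is given.

THEOREM 1. *Consider the model (1).*

a. *Let $\mathbf x^*$ be any interior point of $\Delta_k$, and let $\mathbf A=\operatorname{diag}(1/x_1^*,\dots,1/x_k^*)$. Then, for every $\boldsymbol\theta$,*

$$\lim_{\sigma\to\infty}f_{\rm Sel}(\mathbf x^*|\boldsymbol\theta,\sigma\mathbf A)=\infty.$$

b. *Let $\mathbf A$ be any symmetric matrix whose entries are not all equal, and let $\mathbf x^*$ be any minimizer of $\mathbf x'\mathbf A\mathbf x$ on $\Delta_k$. Then, for every $\boldsymbol\theta$,*

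$$\lim_{\sigma\to\infty}L(\mathbf x^*|\boldsymbol\theta,\sigma\mathbf A)=\infty.$$

*If $\mathbf x^*$ is interior, the same holds for $f_{\rm Sel}$.*

*(See Appendix A for the proof.)*

Part (a) alone contains the theorem of Buzbas and Joyce, with "there exists a point" strengthened to "at every interior point." Neither the point nor the direction $\mathbf A$ depends on $\boldsymbol\theta$. Part (b) gives the further assertion, made in their text, that under each selective scheme a singularity lies where mean fitness is maximal. Such a point exists because $\Delta_k$ is compact.

Both qualifications in part (b) are necessary. If the entries of $\mathbf A$ are all equal, then $L\equiv1$ and the model is neutral. If $\mathbf x^*$ is not interior, then the factor $f_{\rm Neut}(\mathbf x^*|\boldsymbol\theta)$ can be zero, infinite or undefined, so the statement has to be made for $L$.

The instability of the estimated selection intensity is an easy consequence.

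COROLLARY 1. *Fix $\boldsymbol\theta$, take $\mathbf A$ and $\mathbf x^*$ as in Theorem 1(b), and put $d(\mathbf x)=\mathbf x'\mathbf A\mathbf x-\mathbf x^{*\prime}\mathbf A\mathbf x^*$.*

a. *If $d(\mathbf x)>0$, then $L(\mathbf x|\boldsymbol\theta,\sigma\mathbf A)$ attains its maximum over $\sigma\ge0$. Any choice of maximizers satisfies $\hat\sigma(\mathbf x)\to\infty$ as $d(\mathbf x)\to0^+$.*

b. *If $\mathbf X$ has density $f_{\rm Sel}(\cdot|\boldsymbol\theta,\sigma\mathbf A)$, then $d(\mathbf X)\to0$ in probability as $\sigma\to\infty$.*

*(See Appendix B for the proof.)*

**3. Examples.**

3.1. *Symmetric schemes.* Symmetric overdominance is the case $\mathbf A=\mathbf I_k$. Here $\mathbf x^*=(1/k,\dots,1/k)'$ and

$$d(\mathbf x)=\sum_i x_i^2-1/k=\sum_i(x_i-1/k)^2.$$

Corollary 1 then recovers the corollary of Buzbas and Joyce (2009), with $\sigma$ in the overdominant range $\sigma\ge0$. Symmetric homozygote advantage is the case $\mathbf A=-\mathbf I_k$, and Theorem 1(b) places a singularity at each vertex of the simplex.

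3.2. *Lyme disease data.* For the frequencies $(0.103,\,0.375,\,0.270,\,0.252)$, Buzbas and Joyce (2009) report the finite estimate $\hat\sigma=35.1$ under symmetric overdominance. By Theorem 1(a), the likelihood of the same data tends to infinity along

$$\boldsymbol\Sigma=\sigma\operatorname{diag}(1/0.103,\ 1/0.375,\ 1/0.270,\ 1/0.252).$$

Thus no MLE exists once each homozygote is allowed its own selection coefficient.

**4. Discussion.** The proof of Theorem 1(a) uses only the expansion of a square and dominated convergence. It requires no optimization over the data, no derivative of the normalizing constant, no score equations and no argument by contradiction. An appeal to exponential family theory would require checking that the sufficient statistic lies on a supporting hyperplane of probability zero. Identity (3) below makes that framework unnecessary.

The direct argument also avoids a step that is not justified in the original one, where boundedness and continuity of the likelihood are taken to imply that an MLE exists. The parameter space is not compact, so this does not follow. To see the difficulty, take $\mathbf x^*$ and $\mathbf A$ as in Theorem 1(a), and replace the neutral law by a mixture with mass $p\in(0,1)$ at $\mathbf x^*$ and Dirichlet mass $1-p$. The likelihood ratio at $\mathbf x^*$ becomes

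$$\Big[p+(1-p)\,E_{\rm Neut}\big(e^{-(\mathbf X'\boldsymbol\Sigma\mathbf X-\mathbf x^{*\prime}\boldsymbol\Sigma\mathbf x^*)}\big)\Big]^{-1}.$$

This is smooth in $\boldsymbol\Sigma$ and always less than $1/p$, and it tends to $1/p$ along $\sigma\mathbf A$. It is therefore bounded but has no maximizer. The score equations show that an MLE fails to exist, whereas the limit (2) below establishes unboundedness itself.

## APPENDIX A: PROOF OF THEOREM 1

Put $D=\mathbf X'\mathbf A\mathbf X-\mathbf x^{*\prime}\mathbf A\mathbf x^*$. If $P_{\rm Neut}(D>0)=1$, then (1) and dominated convergence (with bound $1$) give

$$L(\mathbf x^*|\boldsymbol\theta,\sigma\mathbf A)=\frac1{E_{\rm Neut}(e^{-\sigma D})}\longrightarrow\infty\qquad\text{as }\sigma\to\infty.\tag{2}$$

At an interior point, $f_{\rm Sel}$ is $L$ times a positive constant free of $\sigma$. So it suffices to check that $D>0$ almost surely.

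PROOF OF PART A. Since $\sum_iX_i=\sum_ix_i^*=1$,

$$D=\sum_i\frac{X_i^2}{x_i^*}-1=\sum_i\frac{(X_i-x_i^*)^2}{x_i^*}.\tag{3}$$

This is positive unless $\mathbf X=\mathbf x^*$, an event of probability zero because $\mathbf X$ has a density. $\square$

PROOF OF PART B. Subtract $\mathbf x^{*\prime}\mathbf A\mathbf x^*$ from every entry of $\mathbf A$ to obtain a symmetric matrix $\mathbf B\neq\mathbf 0$ with $D=\mathbf X'\mathbf B\mathbf X$. The form $\mathbf y'\mathbf B\mathbf y$ is nonnegative on $\Delta_k$, and hence, by scaling, on the positive orthant of $\mathbb R^k$. A zero of the form with positive coordinates is therefore a local minimum, where the gradient $2\mathbf B\mathbf y$ vanishes. As $\mathbf X$ is almost surely interior,

$$P_{\rm Neut}(D=0)\le P_{\rm Neut}(\mathbf B\mathbf X=\mathbf 0).$$

The last probability is zero, because $\mathbf X$ has a density and a nonzero row of $\mathbf B$ vanishes only on a subset of $\Delta_k$ of lower dimension. $\square$

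## APPENDIX B: PROOF OF COROLLARY 1

Write $Z(\sigma)=E_{\rm Neut}(e^{-\sigma d(\mathbf X)})$, so that $L(\mathbf x|\boldsymbol\theta,\sigma\mathbf A)=e^{-\sigma d(\mathbf x)}/Z(\sigma)$. By Appendix A, $d(\mathbf X)>0$ almost surely, so $Z$ is strictly decreasing.

For $\varepsilon>0$, the probability $p_\varepsilon=P_{\rm Neut}(d(\mathbf X)<\varepsilon/2)$ is positive, since every neighborhood of $\mathbf x^*$ in $\Delta_k$ has positive probability. For $\sigma\ge0$ we have $Z(\sigma)\ge p_\varepsilon e^{-\sigma\varepsilon/2}$, and hence

$$L(\mathbf x|\boldsymbol\theta,\sigma\mathbf A)\le e^{-\sigma\varepsilon/2}/p_\varepsilon\qquad\text{whenever }d(\mathbf x)\ge\varepsilon.\tag{4}$$

PROOF OF PART A. As a function of $\sigma$, $L$ is continuous and equals $1$ at $\sigma=0$. By (4) with $\varepsilon=d(\mathbf x)$, it tends to zero as $\sigma\to\infty$. It therefore attains its maximum.

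Now fix $s>0$. For $0\le\sigma\le s$ we have $L\le1/Z(s)$ at every $\mathbf x$. At $\sigma=s+1$, however, $L\to1/Z(s+1)>1/Z(s)$ as $d(\mathbf x)\to0$. So every maximizer exceeds $s$ once $d(\mathbf x)$ is small enough. $\square$

PROOF OF PART B. Integrating (4) against $f_{\rm Neut}$ over $\{d\ge\varepsilon\}$ shows that this set has probability at most $e^{-\sigma\varepsilon/2}/p_\varepsilon$ under selection. The bound tends to zero as $\sigma\to\infty$. $\square$
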